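\documentclass[11pt,leqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BR}{\mathbf{B}_R}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax LQG Control Subject to Small Total Variation Ambiguity in the
Observations: The Leading Cost and a Strategy That Needs No Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats partially observed linear-quadratic-Gaussian (LQG) control with
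long-run average cost, when the conditional distribution of each observation is only
known to lie within total variation distance $R$ of its nominal Gaussian distribution.
The class contains singular distributions and outliers of any size, which may depend on
the state and on the past.

We assume a stabilizable and detectable plant, with positive definite noise covariances
and cost weights, and prove the following. 1) As $R\to0$, the minimax cost exceeds the
LQG cost by $(\gamma+o(1))R\log(1/R)$, where $\gamma$ is given explicitly by the two
Riccati equations. 2) Independent noise from a mixture of two Gaussian distributions is
least favorable to this order. 3) One strategy, which does not depend on $R$, attains
this expansion, and under the nominal model its average cost is exactly the LQG optimum.
The same statements hold for minimax Kalman filtering. Finally, for scalar plants with
$0<|A|\le1$, we show that certainty equivalent control based on a time-invariant
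nonlinearity of the current innovation, such as Huber clipping, cannot attain $\gamma$.
\end{abstract}

\section{Introduction}
A total variation ball around a conditional distribution contains distributions that are
singular with respect to its center, so it describes events that the nominal model rules
out. For this reason Tzortzis, Charalambous and Charalambous \cite{TCC} proposed it as an
alternative to relative entropy in minimax control, following \cite{RCA}. Their theory
assumes a fully observed state and a bounded pay-off. Ambiguity of radius $R$ then adds,
at each stage, at most $R/2$ times the oscillation of the cost-to-go. The designer must
choose $R$, and trades nominal performance for protection.

The objective of this paper is to carry total variation ambiguity to the partially
observed LQG problem. Linear controllers are optimal for its risk-sensitive and relative
entropy versions \cite{Whittle,PJD}, and for a Wasserstein version \cite{TIKK}. Total
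variation is different, because a quadratic function has infinite oscillation. If the
state transition is ambiguous, the minimax cost is infinite for every $R>0$. We therefore
place the ambiguity on the observations. The controller then has to limit the oscillation
of its own cost-to-go, by responding nonlinearly to the data. We determine what this
costs to leading order in $R$, and we construct a strategy that achieves it. For the
average cost it turns out that $R$ need not be chosen at all.

The closest previous work concerns outliers in the Kalman filter, mostly in Huber's
contamination model \cite{Huber}. Masreliez and Martin \cite{MM} pass the innovation
through a bounded nonlinearity. Birmiwal and Shen \cite{BS} and Ruckdeschel \cite{Ruck}
solve the minimax problem for one correction step, which leads to a clipped update.
Schick and Mitter \cite{SM} approximate the conditional mean to first order when the
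contaminating distribution is known, and raise the question of unknown contamination.
Chen, Koehler, Moitra and Yau \cite{CKMY} allow adversarial values at a random fraction
$r$ of the times, for observable plants with $\sup_k\|A^k\|<\infty$. They bound the
excess loss of a smoother by a multiple of $r\log(1/r)$, and also give a causal
estimator. Their bounds grow with the horizon and do not identify a minimax constant. To
our knowledge, a filter that is minimax to first order has not been given before for the
dynamic problem, even when the contamination is independent and its rate is known.

Several ingredients below are classical. The test for one outlier is the generalized
likelihood ratio test of Fox \cite{Fox} and of Willsky and Jones \cite{WJ}. The threshold
$\sqrt{2\log(1/r)}$ and the two-point lower bound come from the estimation of sparse
normal means \cite{Bickel,DJHS}. Our rule for selecting the threshold is similar in spirit
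to false discovery rate thresholding \cite{ABDJ}, and our pilot filter widens and narrows
a gate as zooming quantizers do \cite{BL}. The work here is to find the constant for a
causal decision that can be revised, and to attain it for possibly unstable plants against
ambiguity that depends on the whole past.

In Section \ref{s:main} we state the problem and the main theorem. In Section
\ref{s:max} we reduce control to filtering and construct the least favorable distribution.
In Section \ref{s:min} we construct the strategy and prove the matching upper bound.
Section \ref{s:ex} treats scalar plants.

\subsection{Discussion on the Main Results}\label{s:main}

\subsubsection{The Nominal LQG Model}
The state $x_t\in\RR^n$ evolves by
\begin{equation}\label{plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,1,\ldots
\end{equation}
The observation is $y_t\in\RR^\ell$, and we write $y^t=(y_0,\ldots,y_t)$. The initial
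state is centered Gaussian, and $w_t\sim\mathcal N(0,W)$ is independent of
$(x^t,y^t,u^t)$. Under the nominal model $Q^o$, the conditional distribution of $y_t$
given $(x^t,y^{t-1},u^{t-1})$ is $\mathcal N(Cx_t,V)$. A strategy $g$ is a sequence of
Borel maps $u_t=g_t(y^t)$. The cost per stage is $x'Mx+u'Nu$. The following is assumed
throughout.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable, $(A,C)$ is detectable, and $W,V,M,N$ are positive definite.
\end{assumption}

Let $S$ and $P$ be the stabilizing solutions of
\begin{align*}
S&=M+A'SA-A'SB\,\Gamma^{-1}B'SA, & \Gamma&\triangleq N+B'SB,\\
P&=W+APA'-APC'\Omega^{-1}CPA', & \Omega&\triangleq V+CPC',
\end{align*}
and define
\[
D\triangleq\Gamma^{-1/2}B'SA,\quad K\triangleq PC'\Omega^{-1},\quad
\Phi\triangleq(I-KC)A,\quad \Sigma\triangleq(I-KC)P .
\]
It is classical \cite{AM} that $\Phi$ has spectral radius less than one, and that the
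gain, innovation covariance and error covariance of the Kalman filter converge to $K$,
$\Omega$ and $\Sigma$. The optimal nominal average cost is
$J_0\triangleq\tr(SW)+\tr(D\Sigma D')$.

\subsubsection{LQG Control with Total Variation Distance Ambiguity}
As in \cite{TCC}, the total variation distance takes values in $[0,2]$.

\begin{definition}[Ambiguity Class]
The class $\BR$ consists of all sequences $Q=(Q_t)$ of stochastic kernels for the
observations such that, for every $t$ and every history,
\[
\big\|Q_t(\cdot\,|\,x^t,y^{t-1},u^{t-1})-\mathcal N(Cx_t,V)\big\|_{TV}\le R .
\]
\end{definition}

The pay-off and the minimax cost are
\[
J(g,Q)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t<T}\E^g_Q\{x_t'Mx_t+u_t'Nu_t\},
\qquad J^*(R)\triangleq\inf_g\sup_{Q\in\BR}J(g,Q).
\]
Suppose that a vector $e$ is added to one observation. After $j$ steps, the steady-state
Kalman estimate is shifted by $\Phi^jKe$ and the whitened innovation by $O_je$, where
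\[
O_0\triangleq\Omega^{-1/2},\qquad O_j\triangleq-\Omega^{-1/2}CA\Phi^{j-1}K\quad(j\ge1).
\]
Define
\begin{equation}\label{gamma}
G_k\triangleq\sum_{j=0}^kO_j'O_j,\qquad
H_k\triangleq\sum_{j=0}^k(D\Phi^jK)'(D\Phi^jK),\qquad
\gamma\triangleq\sup_{k\ge0}\ \max_{e\ne0}\frac{e'H_ke}{e'G_ke}.
\end{equation}
Thus $e'H_ke$ is the damage done by the outlier up to lag $k$, and $e'G_ke$ is the
evidence that it has left by then. Both sequences converge geometrically and
$G_k\succeq\Omega^{-1}$, so $\gamma$ is finite. Put
\[
\omega(R)\triangleq R\sqrt{\log(1/R)}\,\log\log(1/R).
\]

\begin{theorem}\label{main}
Under Assumption \ref{ass} there are constants $c,R_0>0$ and a strategy $g^*$, all
independent of $R$, such that the following hold for $0<R\le R_0$.

1) For every $Q\in\BR$,
\[
J(g^*,Q)\le J_0+\gamma R\log(1/R)+c\,\omega(R).
\]
In particular, $J(g^*,Q^o)=J_0$.

2) There is $e=e(R)\in\RR^\ell$ such that the model $Q^*\in\BR$ given by
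\begin{equation}\label{Qstar}
Q_t^*=\big(1-\tfrac R2\big)\mathcal N(Cx_t,V)+\tfrac R2\,\mathcal N(Cx_t+e,V)
\end{equation}
satisfies $J(g,Q^*)\ge J_0+\gamma R\log(1/R)-c\,\omega(R)$ for every strategy $g$.

3) Consequently, $J^*(R)=J_0+\gamma R\log(1/R)+O(\omega(R))$ as $R\to0$.
\end{theorem}

\begin{remark}
(a) In the notation of \cite{TCC} the added cost is $R/2$ times an effective oscillation
$2\gamma\log(1/R)$. If $\gamma>0$, the minimax cost has infinite slope at $R=0$.

(b) The expansion holds for every class that contains $Q^*$ and is contained in $\BR$,
in particular for Huber's model with an unknown contaminating distribution. To this
order, the maximizer gains nothing from seeing the state or the past, and loses nothing
by announcing its choice.

(c) The strategy $g^*$ uses $(\log t)^{O(1)}$ arithmetic operations at time $t$.
\end{remark}

From now on
\[
r\triangleq R/2,\qquad s\triangleq\sqrt{2\log(1/r)},
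\]
so that $rs^2=R\log(1/R)+O(R)$ and $rs\log s=O(\omega(R))$. The letter $c$ denotes
positive constants that depend only on the nominal model and the cost, and may change from
line to line. The radius $R_0$ is decreased finitely many times.

\section{Maximization over the Ambiguity Class}\label{s:max}
We first show that control and filtering separate under every distribution in $\BR$. We
then prove part 2) of Theorem \ref{main}.

Consider \eqref{plant} with $u\equiv0$. A \emph{filter} is a sequence of Borel maps
$f_t(y^t)$ that estimate $Dx_t$. Let $\underline{\mathcal E}(f,Q)$ and
$\overline{\mathcal E}(f,Q)$ be the lower and upper limits of
$T^{-1}\sum_{t<T}\E_Q|Dx_t-f_t|^2$.

\begin{lemma}\label{sep}
There is a one-to-one correspondence between strategies $g$ and filters $f$, independent
of $R$, with the following properties.

1) $\sup_{Q\in\BR}J(g,Q)\le\tr(SW)+\sup_{Q\in\BR}\overline{\mathcal E}(f,Q)$.

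2) If $Q=Q^o$, or $Q$ has the form \eqref{Qstar}, then
$J(g,Q)\ge\tr(SW)+\underline{\mathcal E}(f,Q)$.
\end{lemma}

\begin{proof}
Let $\xi_0=0$ and $\xi_{t+1}=A\xi_t+Bu_t$, and put $\bar x_t=x_t-\xi_t$ and
$\bar y_t=y_t-C\xi_t$. For a given strategy, $y^t$ and $\bar y^t$ are Borel functions of
each other, by induction on $t$. The relation
$f_t(\bar y^t)=-\Gamma^{1/2}u_t-D\xi_t$ defines the correspondence recursively.
The process $\bar x$ is the uncontrolled state. Translation preserves total variation
distance, so $(\bar x,\bar y)$ follows a model in $\BR$. In case 2) this model is $Q$
itself.

We have $\Gamma^{1/2}u_t+Dx_t=D\bar x_t-f_t$. If second moments are finite, completing
the square in the Riccati equation for $S$ gives
\begin{equation}\label{square}
\sum_{t<T}\E\{x_t'Mx_t+u_t'Nu_t\}+\E x_T'Sx_T
=\E x_0'Sx_0+T\tr(SW)+\sum_{t<T}\E|D\bar x_t-f_t|^2 .
\end{equation}
If the filtering errors have finite second moments, so do $u_t$ and $x_t$ by induction,
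and 1) follows. For 2) we may assume $J(g,Q)<\infty$. Then second moments are finite and
$\liminf_T\E|x_T|^2<\infty$. Divide \eqref{square} by $T$ and pass to the limit along
times at which $\E|x_T|^2$ is bounded.
\end{proof}

In the rest of this section and in Section \ref{s:min} we take $u\equiv0$. The results
there hold for an arbitrary matrix $D$, with $\gamma$ defined by \eqref{gamma}.

\begin{theorem}\label{lower}
For $0<R\le R_0$ there is $e$ such that, with $Q^*$ as in \eqref{Qstar}, every filter
satisfies
\[
\underline{\mathcal E}(f,Q^*)\ge\tr(D\Sigma D')+\gamma rs^2-c\,rs\log s .
\]
\end{theorem}

\begin{proof}
Since $G_k$ and $H_k$ converge geometrically, there are $k\le s$ and $e$ with
\[
e'G_ke=(s-2\log s)^2,\qquad e'H_ke\ge(\gamma-1/s)\,e'G_ke .
\]
Under $Q^*$ we can write $y_t=y_t^o+I_te$. Here $y^o$ is the nominal observation process,
and the $I_t$ are independent Bernoulli$(r)$ variables, independent of $(x,y^o)$.
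Let $\mu_t(\cdot)$ be the exact, time-varying Kalman estimate of $x_t$, viewed as a linear
function of the data, and let $\Sigma_t$ be its error covariance. The error
$x_t-\mu_t(y^o)$ is independent of the nominal data up to time $t$ and of the indicators,
jointly. Hence
\begin{equation}\label{pyth}
\E|Dx_t-f_t|^2=\tr(D\Sigma_tD')+\E|f_t-D\mu_t(y^o)|^2 .
\end{equation}

Condition on $(I_\tau)_{\tau<t-k}$ and subtract these outliers from the data. Call the
result $z$. Then $\varphi\triangleq D\mu_t(z)-f_t$ is a function of $z$. Let
$\Prb_\emptyset$ be the law of $z$ when there is no outlier in $[t-k,t]$, and let
$\Prb_j$ be its law when the only outlier in this interval is at $t-j$. That outlier
shifts $D\mu_t(z)$ by a deterministic vector $b_j$, and shifts the whitened innovation
sequence by a deterministic vector of length $\sigma_j$. As $t\to\infty$,
\[
b_j\to D\Phi^jKe,\qquad \sigma_j^2\to e'G_je\le e'G_ke .
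\]
So $\sigma_j\le s-\log s$ for large $t$. Keeping only the cases with at most one outlier,
the conditional value of the last term of \eqref{pyth} is at least
\begin{equation}\label{two}
(1-r)^{k+1}\Big(\E_\emptyset|\varphi|^2+r\sum_{j=0}^k\E_j|\varphi-b_j|^2\Big).
\end{equation}

Under $\Prb_j$ we have $\log(d\Prb_j/d\Prb_\emptyset)=\sigma_j^2/2+\sigma_jZ_j$, where
$Z_j$ is standard normal. The event $\mathcal G_j=\{Z_j\le\frac12\log s\}$ has
$\Prb_j$-probability at least $1-1/s$. On it the logarithm is at most $s(s-\log s)/2$,
so that $d\Prb_\emptyset/d\Prb_j\ge rs^{s/2}\ge rs(k+1)$. Averaging over $j$ gives
\[
\E_\emptyset|\varphi|^2\ge rs\sum_{j=0}^k\E_j\{|\varphi|^2;\mathcal G_j\}.
\]
Since $s|\varphi|^2+|\varphi-b|^2\ge(1-1/s)|b|^2$ for all vectors $\varphi$ and $b$, the
quantity \eqref{two} is at least $(1-r)^{k+1}(1-1/s)^2\,r\sum_j|b_j|^2$. This bound does
not depend on the conditioning. As $t\to\infty$ we have $\Sigma_t\to\Sigma$ and
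$\sum_j|b_j|^2\to e'H_ke\ge\gamma s^2-cs\log s$. The theorem follows.
\end{proof}

\section{A Strategy That Is Minimax to First Order}\label{s:min}
The filter is built in three stages. A pilot filter keeps the error moments bounded,
whatever the size of the outliers. For each integer threshold $a$, a second filter
follows the Kalman filter and removes a past observation once the evidence against it
exceeds $a$. Finally, a counting rule selects $a$.

\subsection{Representation of the Ambiguity Class}
Fix $Q\in\BR$. Given the history, the minimum of the measures $Q_t$ and
$\mathcal N(Cx_t,V)$ has mass at least $1-r$. Scale it to a measure $\nu$ of mass exactly
$1-r$. Draw $I_t\sim\mathrm{Bernoulli}(r)$ independently of the past. If $I_t=0$, draw
$y_t=Cx_t+v_t$ from $\nu/(1-r)$. If $I_t=1$, draw $y_t$ from $(Q_t-\nu)/r$ and
$Cx_t+v_t$ from $(\mathcal N(Cx_t,V)-\nu)/r$. This realizes $Q$. We call $t$
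\emph{corrupted} if $I_t=1$. Extend $I_t,w_t,v_t$ to negative times by independent copies.
Then:

(i) the $I_t$ are independent Bernoulli$(r)$ variables;

(ii) $x_0$, the $w_t$, and the $v_t\sim\mathcal N(0,V)$ are independent;

(iii) each $I_\tau$ is independent of the family $(x_0,(w_j)_j,(v_j)_{j\ne\tau})$.

\noindent
These hold because each of $I_t,v_t,w_t$ has a fixed conditional law given everything
drawn at earlier steps. Note that $I_\tau$ and $v_\tau$ may be dependent.

Let $\varepsilon_t$ be the stationary solution of
$\varepsilon_t=\Phi\varepsilon_{t-1}+(I-KC)w_{t-1}-Kv_t$, and put
\[
x_t^o\triangleq x_t-\varepsilon_t,\qquad
\eta^o_t\triangleq\Omega^{-1/2}(CA\varepsilon_{t-1}+Cw_{t-1}+v_t).
\]
Then $x^o_t=\Phi x^o_{t-1}+K(Cx_t+v_t)$ for $t\ge1$, so $x^o$ is a steady-state Kalman
filter run on uncorrupted data. Its error has covariance $\Sigma$, and its whitened
innovations $\eta_t^o$ are independent and standard Gaussian. It is used only in the
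analysis.

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus at least one.
Fix $\kappa\in(0,1)$ with $\kappa^2\ge2/3$ that exceeds the spectral radii of $\Phi$ and
$A(I-\Pi)$. Define the noise envelope
\[
Y_t\triangleq\kappa^t|x_0|+\sum_{j\ge0}\kappa^j\big(|w_{t-1-j}|+|v_{t-j}|\big).
\]
It satisfies $Y_{t-j}\le\kappa^{-j}Y_t$ for $0\le j\le t$, and, for $b\ge0$,
\begin{equation}\label{env}
|\varepsilon_t|+|\eta_t^o|+|(I-\Pi)x_t|\le cY_t,\qquad \Prb(Y_t>b)\le 2e^{-b^2/c}.
\end{equation}

\subsection{The Pilot Filter}
By detectability $\bigcap_{j<n}\ker CA^j\subset\ker\Pi$, so $\Pi=\sum_{j<n}E_jCA^j$ for
some matrices $E_j$. Put $z_t=A^{n-1}\sum_{j<n}E_jy_{t-n+1+j}$ for $t\ge n-1$, and
$z_t=0$ for smaller $t$. By \eqref{plant} and \eqref{env},
\begin{equation}\label{fir}
|z_t-x_t|\le cY_t\quad\text{if no time in $(t-n,t]$ is corrupted.}
\end{equation}

\begin{algorithm}[Pilot Filter]
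Let $\lambda=\max(1,\|A\|)$, $\chi=6\lambda$, $\tilde x_0=0$ and $\rho_0=1$. For $t\ge1$
put $\rho=\lambda\rho_{t-1}+1$ and $d=|z_t-A\tilde x_{t-1}|$, and set
\[
(\tilde x_t,\rho_t)=
\begin{cases}
\big(z_t,\ \max(d^2,\rho^2)/(\chi\rho)\big),& d\le\chi\rho,\\[2pt]
\big(A\tilde x_{t-1},\ \chi\rho\big),& d>\chi\rho .
\end{cases}
\]
\end{algorithm}

\begin{lemma}\label{pilot}
Let $\beta=\chi^{2n}$ and $\Xi_t=\sum_{j\ge0}(3/4)^j\beta^{I_t+\cdots+I_{t-j}}$. Then
\[
|x_t-\tilde x_t|\le c\,\Xi_t(1+Y_t)^2 .
\]
Moreover, $\sup_t\E|x_t-\tilde x_t|^8\le c$ for $R\le R_0$.
\end{lemma}

\begin{proof}
Let $\Psi_t=\rho_t+|x_t-\tilde x_t|^2/\rho_t$, so that $|x_t-\tilde x_t|\le\Psi_t$. At
time $t$ put $p=|x_t-A\tilde x_{t-1}|$, $q=|z_t-x_t|$ and $\Psi^-=\rho+p^2/\rho$. Since
$p\le\lambda|x_{t-1}-\tilde x_{t-1}|+|w_{t-1}|$, the Cauchy--Schwarz inequality gives
$\Psi^-\le\lambda\Psi_{t-1}+1+|w_{t-1}|^2$. We claim that
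\begin{equation}\label{lyap}
\Psi_t\le3\chi\Psi^-\qquad\text{and}\qquad \Psi_t\le3\Psi^-/\chi+3\chi q^2 .
\end{equation}
We use $\rho\ge1$, $d^2\le2p^2+2q^2$ and $q^2\le2p^2+2d^2$.

If $d>\chi\rho$, then $\Psi_t=\chi\rho+p^2/(\chi\rho)$. This is at most $\chi\Psi^-$. It
is also at most $(d^2+p^2)/(\chi\rho)\le3\Psi^-/\chi+2q^2$.

If $d\le\chi\rho$, then $\Psi_t=\rho_t+q^2/\rho_t$. The bounds $\rho_t\le\chi\rho$ and
$q^2/\rho_t\le2\chi p^2/\rho+2\chi\rho$ give the first inequality. The bounds
$\rho_t\le2\Psi^-/\chi+2q^2$ and $q^2/\rho_t\le\chi q^2$ give the second. This proves
\eqref{lyap}.

Let $\delta_t=1$ if some time in $(t-n,t]$ is corrupted, and $\delta_t=0$ otherwise. By
\eqref{fir} and \eqref{lyap},
\[
\Psi_t\le\tfrac12\chi^{2\delta_t}\Psi_{t-1}+c(1+Y_t)^2,\qquad \Psi_0\le(1+Y_0)^2 .
\]
Iterate this inequality, using $\delta_t+\cdots+\delta_{t-j+1}\le n(I_t+\cdots+I_{t-j-n})$
and $2^{-j}(1+Y_{t-j})^2\le(3/4)^j(1+Y_t)^2$. This proves the first assertion. By (i) and
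Minkowski's inequality, $\|\Xi_t\|_{16}\le\sum_j(3/4)^j(1+r\beta^{16})^{(j+1)/16}$, which
is bounded for small $r$. The second assertion follows from \eqref{env} and the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{Filters with a Fixed Threshold}
For an integer $a\ge1$ put $m=a^3$. For $t\ge m$ let the \emph{window} be
$\mathcal W=\{t-m+1,\ldots,t\}$. For $\tau\in\mathcal W$, let $U_\tau$ be the block column
indexed by $j\in\mathcal W$ whose blocks are $0$ for $j<\tau$ and $O_{j-\tau}$ for
$j\ge\tau$. Thus $U_\tau'U_\tau=G_{t-\tau}$.

\begin{algorithm}[Filter of Level $a$ at Time $t$]\ \par
1. Set $\hat x_{t-m}=\tilde x_{t-m}$. For $j\in\mathcal W$ compute
$\eta_j=\Omega^{-1/2}(y_j-CA\hat x_{j-1})$ and $\hat x_j=\Phi\hat x_{j-1}+Ky_j$. Write
$\eta=(\eta_j)_{j\in\mathcal W}$.

2. For $\tau\in\mathcal W$ compute $\hat e_\tau=G_{t-\tau}^{-1}U_\tau'\eta$ and
$\Lambda_\tau=|U_\tau\hat e_\tau|$. Let $\hat\tau$ be the first maximizer of
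$\Lambda_\tau$.

3. If $\Lambda_{\hat\tau}\le a$, set $x^*=\hat x_t$. Otherwise raise an \emph{alarm} and
set $x^*=\hat x_t-\Phi^{t-\hat\tau}K\hat e_{\hat\tau}$.

4. Let $f^a_t$ be the point nearest to $Dx^*$ in the closed ball of radius $a^3$ around
$D\tilde x_t$.
\end{algorithm}

The number $\Lambda_\tau$ is the length of the orthogonal projection of $\eta$ on the
range of $U_\tau$. We need two facts about these ranges. First, since
$\sum_j\|O_j\|<\infty$ and $G_k\succeq\Omega^{-1}$, every block vector $\zeta$ satisfies
\begin{equation}\label{proj}
|G_{t-\tau}^{-1}U_\tau'\zeta|+|U_\tau G_{t-\tau}^{-1}U_\tau'\zeta|
\le c\max_{j\ge\tau}|\zeta_j| .
\end{equation}
Second, there is $\vartheta<1$, independent of $m$, such that for all
$e,\bar e\in\RR^\ell$,
\begin{equation}\label{angle}
|\langle U_\tau e,U_{\sigma}\bar e\rangle|\le\vartheta\,|U_\tau e|\,|U_{\sigma}\bar e|
\qquad(\tau\ne\sigma).
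\end{equation}
Indeed, if $\tau<\sigma$, then block $\tau$ of $U_\sigma\bar e$ vanishes, while block
$\tau$ of $U_\tau e$ has length $|\Omega^{-1/2}e|\ge|U_\tau e|/c$.

We use three exceptional events:
\begin{align*}
\mathcal C^a_t&=\{\text{for some $k\ge1$, more than $k$ times in $(t-mk,t]$ are corrupted}\},\\
\mathcal Y^a_t&=\{Y_j>a^{5/4}\text{ for some }t-m\le j\le t\},\\
\mathcal F^a_t&=\{\text{the projection of $(\eta^o_j)_{j\in\mathcal W}$ on the range of some
$U_\tau$ is longer than $a-\tfrac12$}\}.
\end{align*}
Let $a_0$ be a sufficiently large integer, independent of $R$, and take $R_0$ so small
that $s\ge a_0$. For $a_0\le a\le s+4$,
\begin{equation}\label{probs}
\Prb(\mathcal C^a_t)\le c\,m^2r^2,\qquad
\Prb(\mathcal Y^a_t)\le e^{-2a^2},\qquad
\Prb(\mathcal F^a_t)\le a^ce^{-(a-1/2)^2/2}.
\end{equation}
For the first bound, sum $\binom{mk}{k+1}r^{k+1}\le(3mr)^{k+1}$ over $k\ge1$, noting that
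$r\le e^{-(a-4)^2/2}$. The second follows from \eqref{env}. The third is a union of $m$
tail events of the $\chi^2$ distribution with $\ell$ degrees of freedom.

Outside $\mathcal C^a_t$, at most $1+j/m$ of the last $j$ times are corrupted, for every
$j$. As $\beta^{1/m}\le7/6$ for $a\ge a_0$, this gives $\Xi_t+\Xi_{t-m}\le c$. Write
$\theta\triangleq\tilde x_{t-m}-x^o_{t-m}$. By Lemma \ref{pilot},
\begin{equation}\label{init}
\begin{aligned}
&|\theta|\le c(1+Y_{t-m})^2&&\text{outside }\mathcal C^a_t,\\
&|\theta|+|x_t-\tilde x_t|+|\varepsilon_t|\le ca^{5/2}&&\text{outside }
\mathcal C^a_t\cup\mathcal Y^a_t .
\end{aligned}
\end{equation}

\begin{lemma}\label{clean}
Let $a\ge a_0$. If no time in $\mathcal W$ is corrupted, and none of
$\mathcal C^a_t,\mathcal Y^a_t,\mathcal F^a_t$ occurs, then
$|f^a_t-Dx^o_t|\le\frac12e^{-a^2}$.
\end{lemma}

\begin{proof}
For $j\in\mathcal W$ we have $\hat x_j-x^o_j=\Phi^{j-t+m}\theta$, and hence
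$|\eta_j-\eta_j^o|\le c\kappa^{j-t+m}a^{5/2}$. By \eqref{proj}, $\Lambda_\tau\le a$ for
$\tau>t-m/2$, and $|\hat e_\tau|\le ca^{5/2}$ for all $\tau$. An alarm can therefore occur
only with $\hat\tau\le t-m/2$. With or without an alarm,
$|x^*-x^o_t|\le c\kappa^{m/2}a^{5/2}$. By \eqref{init},
$|Dx^*-D\tilde x_t|\le ca^{5/2}<a^3$, so $f_t^a=Dx^*$. Since $m=a^3$, the claim follows
for large $a_0$.
\end{proof}

The levels that matter for the radius $R$ are $a^-\le a\le a^+$, where
$a^-=\lceil s\rceil+1$ and $a^+=\lceil s\rceil+3$. For these levels
$\Prb(\mathcal C^a_t\cup\mathcal Y^a_t)\le r^{3/2}$. By Lemma \ref{pilot} and H\"older's
inequality,
\begin{equation}\label{rare}
\E\{s^6+|x_t-\tilde x_t|^2;\ \mathcal C^a_t\cup\mathcal Y^a_t\}\le c\,r^{9/8}.
\end{equation}
The next lemma is where $\gamma$ enters. Its maximum is inside the expectation, so that
the level may later be selected from the data.

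\begin{lemma}\label{key}
For $0<R\le R_0$ and $Q\in\BR$,
\[
\limsup_{T\to\infty}\frac1T\sum_{(a^+)^3\le t<T}\E\max_{a^-\le a\le a^+}|Dx_t-f^a_t|^2
\le\tr(D\Sigma D')+\gamma rs^2+c\,rs\log s .
\]
\end{lemma}

\begin{proof}
Put $e_\tau=y_\tau-Cx_\tau$ and $\bar s=s+c_1\log s$, with $c_1$ fixed below. Define
\[
h_k(e)\triangleq|D\Phi^kKe|^2\,\mathbf 1\{e'G_ke\le\bar s^2\}.
\]
Since $G_k$ is non-decreasing, the indices $k$ with $e'G_ke\le\bar s^2$ form an initial
segment. For each of them $e'H_ke\le\gamma\bar s^2$. Therefore
\begin{equation}\label{damage}
\sum_{k\ge0}h_k(e)\le\gamma\bar s^2\qquad\text{for every }e\in\RR^\ell .
\end{equation}
Let $\Delta_t^a=|Dx_t-f^a_t|^2-|D\varepsilon_t|^2$. For $a^-\le a\le a^+$ we shall show
\begin{equation}\label{claim}
\Delta^a_t\le\sum_{k=0}^tI_{t-k}h_k(e_{t-k})+X^a_t,\qquad X_t^a\ge0,\qquad
\E X^a_t\le c\,rs\log s .
\end{equation}
The sum in \eqref{claim} does not depend on $a$. By \eqref{damage}, its total over $t<T$
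is at most $\gamma\bar s^2\sum_{\tau<T}I_\tau$, which has mean $\gamma\bar s^2rT$. There
are only three levels, and $\E|D\varepsilon_t|^2=\tr(D\Sigma D')$. So \eqref{claim}
implies the lemma. We prove it by cases.

\emph{Exceptional events.} By step 4 of the algorithm,
$\Delta^a_t\le c(s^6+|x_t-\tilde x_t|^2)$. By \eqref{rare}, the event
$\mathcal C^a_t\cup\mathcal Y^a_t$ contributes $O(r)$ to $\E X_t^a$. Outside this event
$\Delta^a_t\le cs^6$ by \eqref{init}. Since $a\ge s+1$, \eqref{probs} gives
$\Prb(\mathcal F^a_t)\le s^cre^{-s/2}$, so $\mathcal F_t^a$ also contributes $O(r)$. From
now on we exclude all three events. Then at most one time in $\mathcal W$ is corrupted.

\emph{No corrupted time.} Lemma \ref{clean} gives $\Delta^a_t\le ca^{5/2}e^{-a^2}\le r$.

\emph{One corrupted time $\tau=t-k$, large noise.} Let $Y^\tau_j$ be $Y_j$ with $v_\tau$
replaced by zero, and let $Z_\tau=\max_{t-m\le j\le t}Y^\tau_j$. By \eqref{env} there is
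$c_0$ such that $\Prb(Z_\tau>c_0\sqrt{\log s})\le s^{-10}$. By (iii), $Z_\tau$ is
independent of $I_\tau$. Hence the events $\{I_\tau=1,\ Z_\tau>c_0\sqrt{\log s}\}$,
$\tau\in\mathcal W$, together contribute at most $cs^6\cdot mrs^{-10}=O(r)$.

\emph{One corrupted time $\tau=t-k$, with $Z_\tau\le c_0\sqrt{\log s}$.} By \eqref{init},
$|\theta|\le c\log s$. Let $\varepsilon^\tau=\varepsilon_t+\Phi^kKv_\tau$, which is
$\varepsilon_t$ with $v_\tau$ replaced by zero. By linearity,
\[
x_t-\hat x_t=\varepsilon^\tau-\Phi^m\theta-\Phi^kKe_\tau,\qquad \eta=U_\tau e_\tau+\zeta .
\]
Here $\zeta$ is the sum of $\eta^o$, with $v_\tau$ replaced by zero, and the response to
$\theta$. Thus $|\varepsilon^\tau|+\max_j|\zeta_j|\le c\log s$. By \eqref{proj} and
\eqref{angle},
\[
\Lambda_\tau\ge|U_\tau e_\tau|-c\log s,\qquad
\Lambda_\sigma\le\vartheta|U_\tau e_\tau|+c\log s\quad(\sigma\ne\tau).
\]
If $\hat\tau\ne\tau$, these inequalities give $|U_\tau e_\tau|\le c\log s$, and then
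$\Lambda_{\hat\tau}\le c\log s<a$. So an alarm implies $\hat\tau=\tau$. It follows that
$x_t-x^*=\varepsilon^\tau-\Phi^m\theta-b$, with two possibilities for $b$.

(a) There is an alarm. Then $b=\Phi^kK(e_\tau-\hat e_\tau)$, and $|b|\le c\kappa^k\log s$
by \eqref{proj}.

(b) There is no alarm. Then $b=\Phi^kKe_\tau$ and $|U_\tau e_\tau|\le a+c\log s\le\bar s$,
provided $c_1$ is large. Hence $|Db|^2=h_k(e_\tau)$ and $|b|\le c\kappa^ks$.

By \eqref{init} the point $Dx_t$ lies in the ball of step 4, so that step does not
increase the error. In both cases,
\begin{align*}
\Delta^a_t&\le|D(\varepsilon^\tau-\Phi^m\theta-b)|^2-|D(\varepsilon^\tau-\Phi^kKv_\tau)|^2\\
&\le h_k(e_\tau)+c\kappa^k(s+|v_\tau|)\log s .
\end{align*}
Finally, $\E\{I_\tau|v_\tau|\}\le c_2rs+\E\{|v_\tau|;|v_\tau|>c_2s\}\le crs$ for a large
constant $c_2$. Summing over $k$, the remainder terms contribute at most $c\,rs\log s$.
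This proves \eqref{claim}.
\end{proof}

\subsection{Selection of the Threshold}
Under the nominal model, neighboring levels rarely disagree. We allow the filter to pass
from level $a$ to level $a+1$ only while their disagreements stay within a fixed quota.
The quota caps the harm that any distribution can cause through a threshold that is too
high.

\begin{algorithm}[Filter $f^*$]
Let $\pi_a=e^{-(a-2)^2/2}$. For $a\ge a_0$ and $t\ge2^a$ define
\[
\mathcal D^a_t=\{|f^{a+1}_t-f^a_t|>e^{-a^2}\},\qquad
q^a_t=\#\{j:\ 2^a\le j\le t,\ \mathcal D^a_j\text{ occurs}\}.
\]
For $t<2^{a_0}$ set $f^*_t=D\tilde x_t$. For $t\ge2^{a_0}$, let $a_t$ be the least
$a\ge a_0$ such that $2^{a+1}>t$ or $q^a_t>t\pi_a$, and set $f^*_t=f^{a_t}_t$.
\end{algorithm}

All windows fit, because $2^a\ge(a+1)^3$ for $a\ge a_0$. The algorithm does not involve
$R$. At time $t$ it uses $O(\log t)$ levels, with windows of length $O(\log^3t)$.

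\begin{theorem}\label{upper}
For $0<R\le R_0$ and every $Q\in\BR$,
\[
\overline{\mathcal E}(f^*,Q)\le\tr(D\Sigma D')+\gamma rs^2+c\,rs\log s .
\]
\end{theorem}

\begin{proof}
Each time contributes a finite amount, since $a_t\le\log_2t$ and
$|f_t^a-D\tilde x_t|\le a^3$. So we may consider only large $t$. Let $\bar a_t$ be the
point of $[a^-,a^+]$ nearest to $a_t$, and put $\bar f_t=f_t^{\bar a_t}$. By Lemma
\ref{key}, it suffices to show that replacing $\bar f_t$ by $f_t^*$ adds $O(r)$ to the
average error.

\emph{Low levels are eventually not selected.} Fix $a_0\le a<a^-$. Then
$r\le e^{-(a-1)^2/2}$. By Lemma \ref{clean}, $\mathcal D^a_t$ implies that, at level $a$
or at level $a+1$, the window contains a corrupted time or an exceptional event occurs.
Each of these events is a fixed function of the shifted i.i.d.\ sequence $(I_j)$, or of
the shifted i.i.d.\ sequence $(w_j,v_j)$, except for the term $\kappa^j|x_0|$ in $Y_j$.
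That term is eventually less than one. We drop it and lower the bound in the definition of
$\mathcal Y$ by one, which preserves \eqref{probs}. The ergodic theorem, applied to each
event separately, gives
\[
\limsup_{t\to\infty}q^a_t/t\le a^ce^{-(a-1)^2/2}<\pi_a\qquad\text{almost surely},
\]
since $a_0$ is large. Hence, almost surely, $a_t\ge a^-$ for all large $t$. On
$\{a_t<a^-\}$ the squared error is at most $c(s^6+|x_t-\tilde x_t|^2)$, which is uniformly
integrable by Lemma \ref{pilot}. So the contribution of this event tends to zero.

\emph{High levels change little.} Put $d_t=|f^*_t-\bar f_t|\,\mathbf 1\{a_t>a^+\}$. Then
\[
d_t\le\sum_{a\ge a^+}\Big(e^{-a^2}+2(a+1)^3\,\mathbf 1\{a_t>a,\ \mathcal D^a_t\}\Big).
\]
For each $a$, the number of $t<T$ at which $a_t>a$ and $\mathcal D^a_t$ occurs is at most
$T\pi_a$. Indeed, at the last such $t$ all of them are counted in $q^a_t$, and $a_t>a$
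means that $q^a_t\le t\pi_a$. Also $\pi_{a^+}\le re^{-s}$. Summing over $a$, with
Minkowski's inequality for the squares, we obtain on every sample path
\[
\frac1T\sum_{t<T}d_t\le cs^3re^{-s},\qquad \frac1T\sum_{t<T}d_t^2\le cs^6re^{-s}.
\]
Let $\mathcal A_t=\mathcal C^{a^+}_t\cup\mathcal Y^{a^+}_t$. Outside $\mathcal A_t$ we have
$|Dx_t-\bar f_t|\le cs^3$ by \eqref{init}. Thus on $\{a_t>a^+\}$,
\[
|Dx_t-f^*_t|^2-|Dx_t-\bar f_t|^2
\le2d_t^2+cs^3d_t+c\big(s^6+|x_t-\tilde x_t|^2\big)\mathbf 1_{\mathcal A_t}.
\]
By the preceding bounds and \eqref{rare}, the average expectation of the right side is
$O(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $g^*$ correspond to $f^*$ in Lemma \ref{sep}. That lemma and Theorem \ref{upper} give
the inequality in 1). Since $Q^o\in\BR$ for every $R$, and $g^*$ does not depend on $R$,
letting $R\to0$ gives $J(g^*,Q^o)\le J_0$. Equality holds because $J_0$ is the nominal
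optimum. Lemma \ref{sep} and Theorem \ref{lower} give 2). Part 3) follows from 1) and 2).
\end{proof}

\section{Examples}\label{s:ex}
We compute $\gamma$ for scalar plants, and then compare it with what the customary robust
filters can achieve. Throughout this section all matrices are scalars, $B\ne0$ and $C=1$.

\subsection{The Constant for a Scalar Plant}
Here $0<K<1$ and $\Phi=A(1-K)$. With $\sigma_k=\sum_{j<k}\Phi^{2j}$,
\[
\frac{H_k}{G_k}=D^2K^2\Omega\,\frac{1+\Phi^2\sigma_k}{1+A^2K^2\sigma_k}.
\]
This is monotone in $k$, so the supremum is its value at $k=0$ or its limit:
\[
\gamma=\frac{D^2K^2\Omega}{\min\{1,\ 1-\Phi^2+A^2K^2\}} .
\]
For $A\ne0$, the first step decides when $K\ge1/2$, and the whole response decides when
$K<1/2$. For example, if $A=B=W=V=M=N=1$, then $S=P=(1+\sqrt5)/2$ and $\gamma=1$, so
\[
J^*(R)=\sqrt5+R\log(1/R)+O(\omega(R)).
\]

\subsection{Filters That Transform the Innovation}
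For a Borel function $\psi$, consider
\[
\hat x_0=0,\qquad \hat x_t=A\hat x_{t-1}+\psi(\nu_t),\qquad \nu_t=y_t-A\hat x_{t-1}.
\]
Let $g_\psi$ be the certainty equivalent strategy, which corresponds to the filter
$D\hat x_t$ in Lemma \ref{sep}. This form covers steady-state clipped updates, as in
\cite{MM,Ruck}, and rules that reject large innovations. The function $\psi$ may be tuned
to $R$.

\begin{proposition}\label{clip}
If $0<|A|\le1$, then
\[
\liminf_{R\to0}\ \frac{\inf_\psi\sup_{Q\in\BR}J(g_\psi,Q)-J_0}{R\log(1/R)}
\ \ge\ \gamma'\triangleq\frac{D^2K^2\Omega}{1-\Phi^2}\ >\ \gamma .
\]
\end{proposition}

\begin{proof}
The strict inequality holds because $D$, $\Phi$ and $AK$ are nonzero. Fix
$\delta\in(0,1/2)$ and an integer $k$. It suffices to consider $\psi$ whose worst-case
cost is at most $J_0+(\gamma'+1)rs^2$. All estimates as $R\to0$ are uniform over such
$\psi$.

First take the nominal model. Let $\mu_t$ be the exact Kalman estimate and $K_t$ its gain.
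By Lemma \ref{sep} and \eqref{pyth}, there are arbitrarily large $t$ with
$\E|\hat x_j-\mu_j|^2\le crs^2$ for both $j=t-1$ and $j=t$. Since
\[
\psi(\nu_t)-K_t\nu_t=(\hat x_t-\mu_t)-A(1-K_t)(\hat x_{t-1}-\mu_{t-1}),
\]
the left side has mean square at most $crs^2$. Given $y^{t-1}$, the variable $\nu_t$ is
Gaussian. Its variance tends to $\Omega$, and its mean $A(\mu_{t-1}-\hat x_{t-1})$ has
modulus at most one with probability at least $1/2$. So on
$\mathcal I=\{\nu:|\nu|\le(1-\delta)s\sqrt\Omega\}$ the density of $\nu_t$ is at least
$r^{1-\delta}$, for small $r$ and large $t$. Letting $t\to\infty$ gives
\begin{equation}\label{lin}
\int_{\mathcal I}|\psi(\nu)-K\nu|^2\,d\nu\le cr^\delta s^2=o(1).
\end{equation}

Now take \eqref{Qstar} with $e=(1-2\delta)s\sqrt\Omega$, and horizons $T$ along which the
average filtering error tends to its lower limit. This limit is at most $c$. By Markov's
inequality, the average over $\tau<T$ of $\Prb(|x_{\tau-1}-\hat x_{\tau-1}|>\sqrt s)$ is
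$O(1/s)$. Condition on a past in which this error is at most $\sqrt s$, and on the
independent event $I_\tau=1$, $I_{\tau+1}=\cdots=I_{\tau+j}=0$, where $j\le k$. Then, with
probability $1-o(1)$,
\[
\hat x_{\tau+i}-x_{\tau+i}=\Phi^iKe+O(\sqrt s),\qquad 0\le i\le j .
\]
This follows by induction on $i$. Up to $O(\sqrt s)$, the innovation $\nu_{\tau+i}$ is $e$
if $i=0$ and $-A\Phi^{i-1}Ke$ otherwise, so it lies in $\mathcal I$. Its density is
bounded, because it contains independent Gaussian measurement noise. By \eqref{lin},
$|\psi(\nu_{\tau+i})-K\nu_{\tau+i}|\le1$ except with probability $o(1)$, which gives the
induction step.

Also $|x_t-\mu_t(y^o)|\le\sqrt s$, except on an event of probability $o(1)$ that is
independent of the indicators. For fixed $t$, the events that the latest outlier is at
$t-j$, $0\le j\le k$, are disjoint. Hence the last term of \eqref{pyth} averages at least
$(1-o(1))\,re^2H_k$. Apply Lemma \ref{sep}, and let $R\to0$, then $k\to\infty$ and
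$\delta\to0$.
\end{proof}

In the numerical example above, $\gamma'\approx1.17$ and $\gamma=1$. The gap arises
because these filters cannot withdraw an observation when later data accumulate evidence
against it.

\section{Conclusions}
For average cost LQG control with total variation ambiguity on the conditional
distribution of the observations, we found the leading term $\gamma R\log(1/R)$ of the
added minimax cost as $R\to0$. The constant is the supremum of the ratio between the
damage that one outlier has done and the evidence that it has left. An independent
Gaussian mixture forces this cost. One strategy attains it without knowing the radius and
is exactly optimal under the nominal model. The results concern small radii and the
long-run average. We have not determined the minimax cost at a fixed radius, and we make
no claim for a finite horizon or a discounted pay-off.

\end{document}
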